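# Information Criteria for Pseudo-Likelihood Regression with One Parameter per Recurrent Event

Claude

*Autonomous unpublished manuscript*

## Abstract

Semiparametric transformation models for recurrent events are fitted with one baseline jump per observed event, and the transformation is then chosen by the Akaike or the Takeuchi information criterion. Both criteria were derived for a fixed number of parameters. We determine what they estimate in this setting. The usual step-function likelihood adds a constant $A/2$ to the maximized log-likelihood and $A$ to the Takeuchi trace, where $A$ depends on the link and has a closed form. The two criteria are therefore displaced by equal amounts in opposite directions. In an example with two correct models and no covariate effect, they select opposite models, each with limiting probability 0.97. We propose a correction that needs no refitting and prove that it estimates differences in predictive risk without asymptotic bias. The result allows misspecified models, arbitrary dependence among recurrences, a competing terminal event and Kaplan–Meier censoring weights.

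**Key words:** Akaike information criterion; marginal rate function; model selection; nonparametric maximum likelihood; $p$-variation; Takeuchi information criterion

## 1 Introduction

The link between covariates and the expected number of recurrent events is rarely known in a clinical study, and its choice can change the conclusions. In a trial analysed by Bellach & Kosorok (2026), the predicted treatment benefit for a high-risk patient is 11.8% under the proportional rate model of Ghosh & Lin (2002), and 4.3% under the link selected from the data. Links are commonly selected by comparing maximized likelihoods (Zeng & Lin, 2006, 2007). Since their likelihood is only a working one, Bellach and Kosorok propose the Takeuchi criterion for this purpose.

The arguments of Akaike (1974) and Takeuchi (1976) assume a parameter of fixed dimension. Here the dimension grows with the number of events, and the fitted model gives zero rate to the event times of a new subject. The comparison of two links then rests on a term of constant order in the trace of a matrix of order $n$. We ask what that term is, and whether it is the right penalty.

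Earlier work treats related problems. Xu, Vaida & Harrington (2009) justify a profile Akaike criterion that counts only the Euclidean parameters. Its target is an expected profile likelihood, so it does not charge for estimating the baseline. Cheng & Kosorok (2008) obtain higher-order results for the profile likelihood within one model. Kosorok, Lee & Fine (2004) give first-order theory for misspecified transformation models. Several step-function versions of the likelihood are in use (Murphy, Rossini & van der Vaart, 1997; Slud & Vonta, 2004), and the choice among them is immaterial for first-order inference.

Closest in spirit are Grønneberg & Hjort (2014), who show that the classical penalties fail for the copula pseudo-likelihood, and Lee & Phillips (2015), who derive criteria for panels with incidental parameters. To our knowledge, neither the constant term of the Takeuchi trace nor an unbiased criterion has been obtained for likelihoods with one jump per event.

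We show that the choice of step-function likelihood matters at exactly the order at which the criteria operate. Each subject interacts with the baseline jump created by its own event. This interaction enters the likelihood once and the Takeuchi trace twice. It disappears when the baseline is evaluated at the midpoint of its jump, and the Takeuchi criterion of that likelihood is the correct one.

Section 2 defines the likelihoods and the criteria. Section 3 states the expansions and the unbiasedness result, and Section 4 gives their consequences for selecting the link. The Appendix contains the conditions and all proofs. These use $p$-variation calculus (Dudley & Norvaiša, 2011), which Overgaard (2019) has applied to recurrent events.

## 2 Transformation Models and Discretized Pseudo-Likelihoods

### 2.1 Models and Weights

We observe $n$ independent and identically distributed subjects on $[0,\tau]$. Let $N^*$ count the recurrences, let $D$ and $C$ be the terminal event and censoring times, and put $N(t)=N^*(t\wedge C)$. For a time-fixed covariate $Z$, a candidate model for the marginal mean is
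$$\Lambda(t\mid Z)=\mu\{Z,\beta,\Lambda(t)\},\qquad \beta\in\mathbb R^d,$$
with $\Lambda$ unspecified. The main case is $\mu(z,\beta,y)=\mathcal G(e^{\beta^Tz}y)$. It includes the Box–Cox links $\mathcal G(x)=\{(1+x)^\rho-1\}/\rho$ and the logarithmic links $\mathcal G(x)=\log(1+rx)/r$. A parameter of the link may also be included in $\beta$.

Primes on $\mu$ denote derivatives in $y$, and we often suppress its arguments. The candidate need not be correct. We consider two types of left-continuous weight.

**W1)** The weight $w\ge0$ is observed, and $\hat w=w$. This covers cure events, administrative censoring and intensity models. It also covers ordinary survival data, where $w$ drops to zero after the event.

**W2)** With $X=C\wedge D\wedge\tau$, $\Delta=1(D\le C,\,D<\tau)$ and $G_c(t)=P(C>t)$,
$$w(t)=1(X\ge t)+\Delta 1(X<t)\,G_c(t-)/G_c(X).$$
The estimate $\hat w$ uses the Kaplan–Meier estimator $\hat G_c$, as in Ghosh & Lin (2002).

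Define the signed measure $W$ by $w(t)=W([t,\tau])$, and $\hat W$ likewise. If $\Lambda$ has density $\lambda$, one subject contributes
$$\int\log\lambda(t\mid Z)\,dN(t)-\int w(t)\lambda(t\mid Z)\,dt=\int\log\lambda\,dN+F(\beta,\Lambda)$$
to the log-pseudo-likelihood, where
$$F(\beta,L)=\int\log\mu'\{Z,\beta,L(t)\}\,dN(t)-\int\mu\{Z,\beta,L(t)\}\,W(dt).\tag{1}$$
We write $\hat F$ when $\hat W$ replaces $W$. Let $\mathcal M(\beta,\Lambda)$ be the expected contribution and $\theta_*=(\beta_*,\Lambda_*)$ its stationary point, the pseudo-true parameter. Put $\nu(dt)=E\,dN(t)$ and $\varphi=d\Lambda_*/d\nu$.

### 2.2 Discretizations

Let $t_1<\dots<t_k$ be the observed recurrence times, and write $j\in i$ if $t_j$ belongs to subject $i$. Let $\Lambda$ have jumps $\lambda_j$ at these times, and put $\Lambda_j=\Lambda(t_j)$ and $\mu_{ij}=\mu(Z_i,\beta,\Lambda_j)$. Bellach & Kosorok (2026, §B.1) maximize the sum of
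$$\ell_i=\sum_{j\in i}\log(\lambda_j\mu'_{ij})-\sum_{t_j\le D_i}\hat w_i(t_j)(\mu_{ij}-\mu_{i,j-1})-\sum_{t_j>D_i}\hat w_i(t_j)\lambda_j\mu'_{ij}.\tag{2}$$
With $D_i=\infty$ this is the likelihood of Zeng & Lin (2006). We compare it with the *midpoint* likelihood
$$\ell_i^\circ=\sum_{j\in i}\log\lambda_j+\hat F_i(\beta,\bar\Lambda),\qquad \bar\Lambda(t)=\tfrac12\{\Lambda(t-)+\Lambda(t)\}.\tag{3}$$

More generally, put $\hat w_i^\dagger(t)=\hat w_i(t)1(D_i<t)$, and define $w^\dagger$ likewise. A *discretization* is any $\ell_i=\ell_i^\circ+Q_i$ with
$$Q_i=\sum_{j\in i}\lambda_j\,a(Z_i,W_i\{t_j\};\beta,\Lambda_{j-1},\lambda_j)+\sum_{j=1}^k\lambda_j^2\,\hat w_i^\dagger(t_j)\,c(Z_i;\beta,\Lambda_{j-1},\lambda_j).\tag{4}$$
Here $a$ and $c$, and their derivatives up to order two in the last three arguments $(\beta,y,x)$, are jointly continuous. For (2), Taylor's formula gives
$$a=\int_{1/2}^1\Big(\frac{\mu''}{\mu'}-W\{t\}\mu'\Big)(y+sx)\,ds,\qquad c=-\int_0^1s\,\mu''(y+sx)\,ds.\tag{5}$$
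Versions that use $\Lambda(t-)$, or the exact increments of $\mu$, also have the form (4).

### 2.3 Information Criteria

Let $\ell=\sum_i\ell_i$, and let $\hat\theta$ be its stationary point in $(\beta,\lambda_1,\dots,\lambda_k)$. The criteria are
$$\mathrm{AIC}=-2\ell(\hat\theta)+2(d+k),\qquad \mathrm{TIC}=-2\ell(\hat\theta)+2T,$$
where
$$T=\sum_{i=1}^nS_i^T\{-\nabla^2\ell(\hat\theta)\}^{-1}S_i,\qquad S_i=\nabla\ell_i(\hat\theta)+\hat\kappa_i .$$
Under W1, $\hat\kappa_i=0$. Under W2 it is the usual term for estimated weights,
$$\hat\kappa_i=\int_{[0,\tau)}\hat q(s)\,\hat\pi(s)^{-1}d\hat M_i^c(s).$$
Here $\hat\pi(s)=n^{-1}\sum_l1(X_l\ge s)$, and $\hat M_i^c$ is the Nelson–Aalen residual of the censoring process. The vector $\hat q(s)$ is the gradient at $\hat\theta$ of $n^{-1}\sum_l\Delta_l1(X_l<s)\int_{(s,\tau]}\hat w_l(t)\,d\Lambda(t\mid Z_l)$.

A superscript $\circ$ marks quantities computed from (3). The corrected criterion that we propose is
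$$\mathrm{TIC}_c=\mathrm{TIC}-\hat A,\qquad \hat A=2\{\ell(\hat\theta)-\ell^\circ(\hat\theta)\}.\tag{6}$$
It requires one evaluation of (3) at the existing fit.

## 3 Asymptotic Properties of the Criteria

Conditions M1)–M5) of Section A.1 are assumed for every candidate. Events have *overwhelming probability* if their complements have probability $O(n^{-K})$ for every $K$. We write $o^*(1)$ for a term that is bounded on such events by a deterministic sequence tending to zero.

### 3.1 The Effect of the Discretization

For a discretization (4), define
$$A=2E\int\varphi\,a\,dN+2\int\varphi^2E(w^\dagger c)\,d\nu,\tag{7}$$
with $a$ and $c$ evaluated at $(\beta,y,x)=(\beta_*,\Lambda_*(t),0)$.

**Theorem 1.** *There is a fixed uniform neighbourhood of $\theta_*$ that, with overwhelming probability, contains exactly one stationary point $\hat\theta$ of $\ell$. It satisfies $\hat A=A+o^*(1)$ and*
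$$\ell(\hat\theta)=\ell^\circ(\hat\theta^\circ)+\tfrac12A+o^*(1),\qquad T=k+d_*+A+o^*(1).$$
*The constant $d_*$, given in (A.6), does not depend on the discretization. Consequently,*
$$\mathrm{AIC}=\mathrm{AIC}^\circ-A+o^*(1),\qquad \mathrm{TIC}=\mathrm{TIC}^\circ+A+o^*(1),\qquad \mathrm{TIC}_c=\mathrm{TIC}^\circ+o^*(1).$$

Any consistent maximizer coincides with $\hat\theta$ with probability tending to one. For the likelihood (2), the constant has a simple form.

**Corollary 1.** *Suppose that W2 holds and the marginal mean is $\mathcal G\{e^{\beta_0^TZ}\Lambda_0(t)\}$. With $S_D(t\mid Z)=P(D>t\mid Z)$, the likelihood (2) has*
$$A=\int_0^\tau\frac{E\big[S_D(t\mid Z)\,e^{2\beta_0^TZ}\,\mathcal G''\{e^{\beta_0^TZ}\Lambda_0(t)\}\big]}{E\big[e^{\beta_0^TZ}\,\mathcal G'\{e^{\beta_0^TZ}\Lambda_0(t)\}\big]}\,d\Lambda_0(t).\tag{8}$$
*Without terminal events,*
$$A=\log\frac{E[e^{\beta_0^TZ}\mathcal G'\{e^{\beta_0^TZ}\Lambda_0(\tau)\}]}{\mathcal G'(0)\,E(e^{\beta_0^TZ})}.$$

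Thus $A$ is zero for the Ghosh–Lin model, positive for convex links and negative for concave links. It does not depend on the censoring distribution.

### 3.2 Unbiased Estimation of Predictive Risk

Theorem 1 does not say which discretization is right. To decide this we need a target with a finite value. Let $\tilde\Lambda$ interpolate $\hat\Lambda$ linearly on a grid of $m$ equal intervals, where $m\asymp n^\gamma$ and $1/2<\gamma<1$. This grid is fine enough for the interpolation bias to be negligible, and coarse enough for every interval to contain events. The predictive risk for a new sample of $n$ subjects is
$$R=-2n\,\mathcal M(\hat\beta,\tilde\Lambda).$$

**Theorem 2.** *Consider two candidates fitted to the same data with the same weights, and let $[\,\cdot\,]$ denote the value for the first minus the value for the second. There are events $\Omega_n$ of overwhelming probability such that*
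$$E\{[\mathrm{TIC}_c-R]1_{\Omega_n}\}\to0,$$
*whereas*
$$E\{[\mathrm{TIC}-R]1_{\Omega_n}\}\to[A],\qquad E\{[\mathrm{AIC}-R]1_{\Omega_n}\}\to-[A]-2[d_*-d].$$
*The first limit also holds for $\mathrm{TIC}^\circ$. Neither candidate need be correct.*

The limits do not depend on $\gamma$. Some restriction to $\Omega_n$ is necessary, since $R$ is infinite when a grid interval contains no event.

The term $[d_*-d]$ is the usual difference between the Takeuchi and Akaike penalties. It vanishes when both candidates are correct likelihood models.

**Theorem 3.** *Suppose that W1 holds, that $w$ is predictable with values in $\{0,1\}$, and that $N$ has intensity $w(t)\lambda_0(t\mid Z)$, where $\lambda_0$ is the rate of the candidate at $\theta_*$. With $\dot\nu$ denoting the density of $\nu$,*
$$d_*=d-E\int\frac{\lambda_0(t\mid Z)}{\dot\nu(t)}\,(1-W\{t\})\,dN(t).$$
*For two such candidates, the biases of AIC and TIC in Theorem 2 are therefore $-[A]$ and $[A]$.*

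## 4 Consequences for the Selection of the Transformation

The criteria can distinguish between two descriptions of a single model.

**Corollary 2.** *Let $\mu_2(z,\beta,y)=\mu_1\{z,\beta,g(y)\}$, where $g$ is a four times continuously differentiable bijection of $[0,\infty)$ with $g'>0$. Then, in probability,*
$$[\mathrm{TIC}]\to[A],\qquad[\mathrm{AIC}]\to-[A],\qquad[\mathrm{TIC}_c]\to0.$$

Without covariates, any two links are related in this way. With $\mu_0(t)=EN^*(t)$, formula (8) gives
$$A=\int_0^\tau\frac{(\rho-1)S_D}{1+\rho\mu_0}\,d\mu_0\quad\text{(Box–Cox)},\qquad A=-r\int_0^\tau S_D\,d\mu_0\quad\text{(logarithmic)}.$$
The first expression is strictly increasing in $\rho$. From any finite grid, AIC therefore selects the largest $\rho$ and TIC the smallest, with probability tending to one, although all the candidates are the same model.

The displacement can also outweigh the sampling variation when the models are different.

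**Corollary 3.** *Let $N$ be a completely observed Poisson process with $EN(\tau)=e$, for some $e>0$, and let there be no terminal event. Let $Z$ be a centred, nondegenerate scalar independent of $N$. Fit the links $\mathcal G_1(x)=\log(1+x)$ and $\mathcal G_2(x)=x$ by (2). Then, jointly in distribution,*
$$[\mathrm{TIC}]\to V-e,\qquad[\mathrm{AIC}]\to V+e,\qquad[\mathrm{TIC}_c]\to V.$$
*Here $V=2\{1-(2/e)\tanh(e/2)\}^{1/2}\mathcal N_1\mathcal N_2$, with $\mathcal N_1,\mathcal N_2$ independent standard normal variables.*

With two expected events per subject, $P(V>2)\approx0.029$. In the limit, TIC selects the proportional odds model with probability 0.97, and AIC selects the Ghosh–Lin model with probability 0.97. The corrected criterion selects each with probability one half.

The results reported by Bellach & Kosorok (2026) point in the direction that (8) predicts. In their simulations with $n=50$ and $\rho=1$, the median selected parameter is 0.9 for TIC and 1.3 for AIC. For $\rho=2$ the medians are 1.6 and 4.0.

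In their trial, the Ghosh–Lin model lies 9.05 units above the best concave link by TIC and 4.81 units by AIC. In the stage 4 subset the differences are 4.23 and 1.08. These gaps may also contain a contribution from $[d_*-d]$. Computing (6) would separate the two contributions, but the data are not public and we have not reanalysed them.

## 5 Discussion

A nonparametric baseline costs one parameter per event plus a finite term that depends on the model. Takeuchi's formula recovers the differences in this term if a subject's own jump is counted with weight one half. The same weight arises when a stochastic integral is approximated by smoothing its integrator (Wong & Zakai, 1965), and it enters our proof in that way. In practice we recommend (6). The average of AIC and TIC is also free of $A$, and it is unbiased in the setting of Theorem 3.

As with any penalty of constant order, the correction cannot change the limiting choice between candidates whose risks differ by order $n$. It matters when the criteria differ by a few units, as they do when covariate effects are too weak to separate the links.

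Our results assume time-fixed covariates and untied event times, and they concern the consistent root of the likelihood equations. Time-dependent covariates, ties and frailty models are left for future work.

## A Appendix

### A.1 Model Conditions

**M1)** $Z$ takes values in a compact set. The process $N$ has unit jumps in $(0,\tau)$, and all moments of $N(\tau)$ are finite. The measure $\nu$ has a Lipschitz density bounded away from zero.

**M2)** $\mu(z,\beta,0)=0$ and $\mu'>0$. The function $\mu$ and its derivatives up to order four in $(\beta,y)$ are jointly continuous in $(z,\beta,y)$, for $y\ge0$.

**M3)** Under W1, the total variation of $W$ is bounded by a constant, and $E|W|$ has no atom in $[0,\tau)$. Under W2, $C$ is independent of $(N^*,D,Z)$, $G_c$ is continuous on $[0,\tau)$, and $P(X=\tau)>0$.

**M4)** $\mathcal M$ has a stationary point $\theta_*$, and $\Lambda_*$ has a Lipschitz density $\lambda_*$ bounded away from zero.

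**M5)** The information operator $\mathcal I$ in (A.3) is injective.

For a correct candidate, $\theta_*$ is the true parameter and M5) is the usual identifiability condition. The conditions imply that $\varphi$ is Lipschitz. They also imply that, almost surely, $\hat W_i\{t_j\}=0$ unless $j\in i$, and that under W2 both $W$ and $\hat W$ have no atom at any $t_j$.

### A.2 Empirical Measures and Estimated Weights

Put
$$\eta=\min(1-\gamma,\gamma-\tfrac12)/10,\qquad\varepsilon_n=n^{-1/2+\eta},\qquad1/p=(1+\eta)/2,$$
so that $1<p<2$. Let $\mathbb P_n$ denote the sample average, $P$ the expectation over one subject, and $N_n=\mathbb P_nN$. All order symbols for random quantities below hold with deterministic constants on events of overwhelming probability.

For a function $f$, let $\|f\|_p=\|f\|_\infty+\mathrm{var}_p(f)$, where $\mathrm{var}_p$ is the $p$-variation seminorm. For a finite signed measure, let $\|\Gamma\|_p=\sup\{\sum_l|\Gamma(I_l)|^p\}^{1/p}$, the supremum being over finite families of disjoint intervals.

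The functions with $\|f\|_p<\infty$ form a Banach algebra. For $p<2$ and any interval $I$, the Love–Young inequality states that
$$\Big|\int_If\,d\Gamma\Big|\lesssim\Big\{\sup_I|f|+\mathrm{var}_p(f;I)\Big\}\,\|\Gamma|_I\|_p,\qquad\text{and hence}\qquad\|f\Gamma\|_p\lesssim\|f\|_p\|\Gamma\|_p.\tag{A.1}$$
Common discontinuities are allowed (Young, 1936; Dudley & Norvaiša, 2011, Ch. 3).

**Lemma 1.** *Let $\Gamma_i$ be independent copies of a random signed measure on $[0,\tau]$ whose total variation has all moments. Then $\|(\mathbb P_n-P)\Gamma\|_p=O(\varepsilon_n)$. The bound is uniform over a bounded family that is Lipschitz, in total variation, in a parameter ranging over a compact interval.*

*Proof.* First let the total variation be at most one, and put $\sigma=E|\Gamma|$. Divide $[0,\tau]$ into $O(n)$ consecutive cells, each a single point or an interval of $\sigma$-measure at most $1/n$. Apply Bernstein's inequality to $\Gamma$ on all unions of consecutive cells, and to $|\Gamma|$ on the cells that are not points. This gives, simultaneously for all intervals $I$,
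$$|(\mathbb P_n-P)\Gamma(I)|\lesssim(\log n)^2\big[\{\sigma(I)/n\}^{1/2}+1/n\big].$$

In a disjoint family, at most $n$ intervals have $\sigma(I)\ge1/n$. By Hölder's inequality their $p$th powers sum to $O\{(\log n)^{2p}n^{1-p}\}$. The remaining increments are each $O\{(\log n)^2/n\}$, and their absolute values sum to at most two, so the same bound holds for them. The norm is therefore $O\{n^{1/p-1}(\log n)^2\}$.

In general, truncate the total variation at $n^{\eta/4}$ and rescale. Truncation changes the mean by less than any power of $n$, and with overwhelming probability it changes no observation. For a Lipschitz family, use a grid of $n$ parameter values. ∎

**Lemma 2.** *Assume W2. Let $q(t)=q\{Z,\Lambda_*(t)\}$, where $q(z,y)$ has two jointly continuous derivatives in $y$. There are independent, identically distributed, centred measures $\kappa_i^q$ of uniformly bounded total variation such that*
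$$\|\mathbb P_nq(\hat W-W)-\mathbb P_n\kappa^q\|_p=O(\varepsilon_n^2).$$
*Moreover, $E\,\mathbb P_n\int q\,d(\hat W-W)$ is exponentially small in $n$.*

*Proof.* First let $q$ depend only on $Z$. Let $H_c=-\log G_c$, let $\hat H_c$ be its Nelson–Aalen estimator, and let $M^c$ be the censoring martingale. Put $\pi(s)=P(X\ge s)$.

Since $\hat\pi$ is bounded away from zero, $\log\hat G_c+\hat H_c$ has total variation $O(1/n)$. By Lemma 1 and (A.1),
$$\hat H_c-H_c=\int\hat\pi^{-1}d\,\mathbb P_nM^c=\int\pi^{-1}d\,\mathbb P_nM^c+O(\varepsilon_n^2)$$
in $\|\cdot\|_p$. Also,
$$\mathbb P_nq\hat w(t)=\mathbb P_nq1(X\ge t)+\hat G_c(t-)\int_{[0,t)}\hat G_c(s)^{-1}\,\mathbb P_n\{q\Delta1(X\in ds)\}.$$
Expand the exponentials in the Banach algebra, and apply Lemma 1 and (A.1) to the last measure. With remainder $O(\varepsilon_n^2)$ in $\|\cdot\|_p$, we obtain
$$\mathbb P_nq(\hat w-w)(t)=-\int_{[0,t)}E\{q\Delta1(X<s)w(t)\}\,\pi(s)^{-1}d\,\mathbb P_nM^c(s).\tag{A.2}$$
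The summands on the right are the tail functions of $\kappa_i^q$.

For general $q$, write $q(t)=q(Z,0)+\int1\{y<\Lambda_*(t)\}\,\partial_yq(Z,y)\,dy$. The expansion for $\partial_yq(Z,y)$ is uniform in $y$ by Lemma 1, and restriction to an interval does not increase the norm. Integration over $y$ proves the first claim.

For the second claim, condition on all the uncensored data. On $\{\Delta_i=1\}$, the process
$$\frac{\hat G_c(t)}{\hat G_c(D_i)}\exp\Big\{\int_{D_i}^t1(\hat\pi>0)\,dH_c\Big\},\qquad D_i\le t<\tau,$$
is a bounded martingale starting at one (Gill, 1980, §3.2). The indicator equals one throughout, except with probability at most $P(X<\tau)^n$. Hence $E\{(\hat w_i-w_i)(t)f(Z_i)\}$ is exponentially small, uniformly in $t$ and in $|f|\le1$. Integration by parts completes the proof. ∎

Under W1 we put $\kappa^q=0$.

### A.3 Existence and Expansion of the Estimator

For a measure $\Gamma$, put
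$$\overline\Gamma(t)=\Gamma([0,t))+\tfrac12\Gamma\{t\},\qquad\underline\Gamma(t)=\Gamma((t,\tau])+\tfrac12\Gamma\{t\}.$$
By Fubini's theorem, $\int\overline\Gamma_1\,d\Gamma_2=\int\underline\Gamma_2\,d\Gamma_1$.

Directions are pairs $h=(h^{(1)},h^{(2)})=(b,v)$, with $b\in\mathbb R^d$ and $v$ a function on $[0,\tau)$. Let $\mathbf 1=(0,1)$ and $\langle h,h\rangle=|b|^2+\int v^2d\nu$. Define $\langle\cdot,\cdot\rangle_n$ with $N_n$ in place of $\nu$, and put $\|h\|_1=|b|+\int|v|\,dN_n$.

Write (1) as $F(\beta,L)=\int f\{\beta,L(t);dt\}$, where $f=\log\mu'\,dN-\mu\,dW$. Define
$$\nabla F(\beta,L)=\Big(\int\partial_\beta f,\ \varphi\,\underline{\partial_yf}\Big),$$
with the derivatives evaluated along $(\beta,L(t))$. Let $-\mathcal K$ be the derivative of $P\nabla F$ at $\theta_*$, and let $-\mathcal K_n$ be that of $\mathbb P_n\nabla\hat F$. Put
$$Jh=(b,\overline{\varphi v\nu}),\qquad J_nh=(b,\overline{\varphi vN_n}),$$
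$$\mathcal Ih=(0,v)+\mathcal KJh,\qquad\mathcal I_nh=(0,v)+\mathcal K_nJ_nh.\tag{A.3}$$
Along $(\beta_*+b,\int(1+v)\,d\Lambda_*)$, the first two derivatives of $\mathcal M$ are $\langle\mathbf 1+P\nabla F(\theta_*),h\rangle$ and $-\langle h,\mathcal Ih\rangle$. Thus M4) says that $P\nabla F(\theta_*)=-\mathbf 1$.

Write $\mathcal I=1+\mathcal C$ and $\mathcal I_n=1+\mathcal C_n$. By M3), the second components of $\mathcal K\delta$ and $\mathcal Ch$ are continuous. The operator $\mathcal C$ maps $\mathbb R^d\times L^2(\nu)$ boundedly into functions of bounded variation, so it is compact. By M5), $\mathcal I$ is invertible. The identity $\mathcal I^{-1}=1-\mathcal C\mathcal I^{-1}$ defines the inverse pointwise and shows that it is bounded for $\|\cdot\|_p$.

By (A.1) and Lemmas 1 and 2, the operators $J_n-J$, $\mathcal K_n-\mathcal K$ and $\mathcal I_n-\mathcal I$ have norm $O(\varepsilon_n)$ for $\|\cdot\|_p$. Hence $\mathcal I_n^{-1}$ exists and is within $O(\varepsilon_n)$ of $\mathcal I^{-1}$ for that norm.

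Further, $\|\mathcal C_nh\|_p\lesssim\|h\|_1$. The identity $\mathcal I_n^{-1}=1-\mathcal I_n^{-1}\mathcal C_n$ therefore shows that $\mathcal I_n^{-1}$ is also uniformly bounded for $\|\cdot\|_\infty$. Since $\mathcal C_nh$ depends on $v$ only at the event times, $\mathcal I_n$ and its inverse act as matrices on $\mathbb R^{d+k}$.

For subject $i$, define
$$\kappa_i=-\big(\kappa_i^{\partial_\beta\mu}([0,\tau]),\ \varphi\,\underline{\kappa_i^{\mu'}}\big),\qquad\chi_i=\nabla F_i(\theta_*)+\kappa_i,\qquad\psi_i=\chi_i+\mathbf 1,$$
$$\Xi_i=(0,\overline{\varphi N_i}),\qquad\zeta_i=\mathcal I^{-1}(\chi_i-\mathcal K\Xi_i),\qquad u_i=\zeta_i+\mathbf 1.$$
Since $\mathcal I\mathbf 1=\mathbf 1+\mathcal KJ\mathbf 1$, we have $u_i=\mathcal I^{-1}\{\psi_i-\mathcal K(\Xi_i-J\mathbf 1)\}$. Thus $\psi_i$ and $u_i$ are centred.

Let $\psi_n$, $u_n=(b_n,v_n)$ and $\xi_n$ denote the sample averages of $\psi_i$, $u_i$ and $\Xi_i-J\mathbf 1$. All three have $p$-variation norm $O(\varepsilon_n)$, and $v_n$ has total variation $O(1)$. By Lemma 2,
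$$\|\mathbb P_n\nabla\hat F(\theta_*)+\mathbf 1-\psi_n\|_p=O(\varepsilon_n^2).\tag{A.4}$$

Parametrize the likelihood by $u=(b,v)$, where $\beta=\beta_*+b$ and $\lambda_j=\varphi(t_j)\{1+v(t_j)\}/n$. Then $(\beta,\bar\Lambda)=\theta_*+\xi_n+J_nu$.

**Lemma 3.** *For every discretization, with overwhelming probability, a fixed uniform neighbourhood of $\theta_*$ contains exactly one stationary point. It satisfies $\hat u=u_n+O(\varepsilon_n^2)$, uniformly over the event times.*

*Proof.* Let $\|u\|_\infty\le1/2$, so that $\lambda_j\asymp1/n$. Differentiating (4) in $(\beta,\lambda_1,\dots,\lambda_k)$ shows that all first and second derivatives of $\mathbb P_nQ$ are $O(1/n)$, except that
$$\partial_{\lambda_j}^2\mathbb P_nQ=2\,\mathbb P_n\{\hat w^\dagger(t_j)c\}+O(1/n).\tag{A.5}$$
The gradient of $\ell/n$ for $\langle\cdot,\cdot\rangle_n$ is therefore
$$\Psi_n(u)=\big(0,(1+v)^{-1}\big)+\mathbb P_n\nabla\hat F(\theta_*+\xi_n+J_nu)+O(1/n).$$
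The last term also has derivative $O(1/n)$ in the supremum norm. By (A.4) and Taylor's formula, in that norm,
$$\Psi_n(0)=\psi_n-\mathcal K\xi_n+O(\varepsilon_n^2),\qquad\Psi_n'(u)=-\mathcal I_n+O(\|u\|_\infty+\varepsilon_n).$$
Hence $u\mapsto u+\mathcal I_n^{-1}\Psi_n(u)$ is a contraction of a small fixed ball. Its fixed point satisfies
$$\hat u=\mathcal I_n^{-1}\Psi_n(0)+O(\varepsilon_n^2)=u_n+O(\varepsilon_n^2).$$

Now take any stationary point within uniform distance $\epsilon$ of $\theta_*$. Its jumps are at most $2\epsilon$, so $\partial_{\lambda_j}\mathbb P_nQ=O(\epsilon+1/n)$. The equation for $\lambda_j$ gives $(n\lambda_j)^{-1}=\varphi(t_j)^{-1}+O(\epsilon+\varepsilon_n)$. For small fixed $\epsilon$, the point lies in the ball and therefore equals $\hat u$. ∎

### A.4 Expansion of the Likelihood and the Trace

We prove Theorem 1 with
$$d_*=E\Big\{\int(\chi^{(2)}+\zeta^{(2)})\,dN+\langle\chi,\zeta\rangle\Big\}.\tag{A.6}$$

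*The likelihood.* Put $\hat\varphi(t_j)=n\hat\lambda_j$, which equals $\varphi(t_j)+O(\varepsilon_n)$ by Lemma 3. Substitution in (4) and Lemma 1 give $\hat A=2\sum_iQ_i(\hat\theta)=A+O(\varepsilon_n)$.

Also $\hat u-\hat u^\circ=O(\varepsilon_n^2)$, and $\hat u^\circ$ is stationary for $\ell^\circ$. Hence $\ell^\circ(\hat\theta)-\ell^\circ(\hat\theta^\circ)=O(n\varepsilon_n^4)=o(1)$. This proves the expansion of $\ell(\hat\theta)$.

*The Hessian.* The trace is invariant under linear changes of coordinates, so we may use $\lambda_j=\hat\lambda_j\{1+v(t_j)\}$. Represent the scores and the Hessian with respect to $\langle\cdot,\cdot\rangle_n$. Then $T=\mathbb P_n\langle S,\hat{\mathcal I}^{-1}S\rangle_n$, where $\hat{\mathcal I}$ represents $-\nabla^2\ell/n$. By (A.5),
$$\hat{\mathcal I}=\mathcal I_n-n^{-1}\mathrm{diag}(0,c^*)+\mathcal E_n,\qquad c^*=2\hat\varphi^2\,\mathbb P_n(\hat w^\dagger c),$$
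where $\|\mathcal E_nh\|_\infty\lesssim\varepsilon_n\|h\|_1$. In particular, $\hat{\mathcal I}^{-1}$ is bounded in the supremum norm.

*The scores.* Let $\iota_i$ be the indicator of the event times of subject $i$, and put $K_i=1+N_i(\tau)$. From (4), $\partial_{\lambda_j}Q_i=\iota_i(t_j)\,a+O(K_i/n)$. It follows that
$$S_i=e_i+\sigma_i+\chi_i+O(K_i\varepsilon_n),\qquad e_i=(0,n\iota_i),\quad\sigma_i=(0,\hat\varphi\,a\,\iota_i),\tag{A.7}$$
provided that $\hat\kappa_i=\kappa_i+O(\varepsilon_n)$ at the event times, uniformly in $i$.

To check this, write $\hat\mu'(s)=\mu'\{Z,\hat\beta,\hat\Lambda(s)\}$. The component of $\hat q(s)$ at $t$ is
$$\hat\varphi(t)\,\mathbb P_n\Big[\Delta1(X<s)\int_{(s,\tau]}\{\hat\mu'(x)1(t\le x)-\hat\mu'(s)1(t\le s)\}\,\hat W(dx)\Big],$$
and the Euclidean component is analogous. Replacing $\hat\theta$, $\hat\varphi$ and $\hat G_c$ by their limits costs $O(\varepsilon_n)$.

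The resulting summands are finite sums of products of bounded functions that are monotone in $s$ and $t$. Hoeffding's inequality for polynomially many brackets gives uniform convergence at rate $\varepsilon_n$ to a limit $q(s)$ of bounded variation in $s$. Integration by parts now gives $\hat\kappa_i=\int q\,\pi^{-1}dM_i^c+O(\varepsilon_n)$. By (A.2) and Fubini's theorem, this integral equals $\kappa_i$ at the event times.

*The trace.* Put $\sigma_i^*=(0,c^*\iota_i)$. We have
$$\|e_i\|_1\le K_i,\qquad\|\sigma_i\|_1+\|\sigma_i^*\|_1\lesssim K_i/n,\qquad\mathcal C_ne_i=\mathcal K_n\Xi_i,\qquad\|\Xi_i\|_p+\|\zeta_i\|_p\lesssim K_i.$$
Therefore, in the supremum norm,
$$\hat{\mathcal I}(e_i+\sigma_i+\sigma_i^*+\zeta_i)=e_i+\sigma_i+\mathcal K\Xi_i+\mathcal I\zeta_i+O(K_i\varepsilon_n)=S_i+O(K_i\varepsilon_n).$$
Since $\|S_i\|_1\lesssim K_i$, this and (A.7) yield
$$\langle S_i,\hat{\mathcal I}^{-1}S_i\rangle_n=nN_i(\tau)+\int(2\hat\varphi a+c^*)\,dN_i+\int(\chi_i^{(2)}+\zeta_i^{(2)})\,dN_i+\langle\chi_i,\zeta_i\rangle+O(K_i^2\varepsilon_n).$$
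Here (A.1) was used to replace $\langle\chi_i,\zeta_i\rangle_n$ by $\langle\chi_i,\zeta_i\rangle$.

On averaging over $i$, the first term gives $k$ and the second gives $A+o(1)$. The next two give $d_*+o(1)$. This proves Theorem 1. ∎

### A.5 Expansion of the Predictive Risk

We prove Theorem 2. Let $\Phi(x)=x-1-\log x$ and $\hat\delta=\xi_n+J_n\hat u$, so that $\|\hat\delta\|_p=O(\varepsilon_n)$. Primes on $F$ denote directional derivatives at $\theta_*$.

*Step 1: the fitted likelihood.* By (A.1) and Lemmas 1 and 2, $(\mathbb P_n\hat F''-PF'')[\hat\delta,\hat\delta]=O(\varepsilon_n^3)$. Since $d(\hat\Lambda-\Lambda_*)/\varphi=d(N_n-\nu)+\hat v\,dN_n$, equation (A.4) and Lemma 3 give
$$\mathbb P_n\hat F'[\hat\delta]=\langle\psi_n,u_n\rangle+\int(\psi_n^{(2)}-1)\,d(N_n-\nu)-\int\hat v\,dN_n+O(\varepsilon_n^3).$$
Also, $\int\Phi(1+\hat v)\,dN_n=\frac12\int v_n^2\,d\nu+O(\varepsilon_n^3)$. As $n\varepsilon_n^3\to0$, Taylor's formula yields
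$$\begin{aligned}n^{-1}\ell^\circ(\hat\theta)={}&-N_n(\tau)\log n+\int\log\varphi\,dN_n+\mathbb P_n\hat F(\theta_*)+\langle\psi_n,u_n\rangle\\&+\int(\psi_n^{(2)}-1)\,d(N_n-\nu)-\tfrac12\int v_n^2\,d\nu+\tfrac12PF''[\hat\delta,\hat\delta]+o(1/n).\end{aligned}\tag{A.8}$$

*Step 2: the risk.* Let $B$ range over the grid intervals, and put
$$r_B=\frac{N_n(B)}{\nu(B)},\qquad\varphi_B=\frac{\Lambda_*(B)}{\nu(B)},\qquad\alpha_B=\int_B\Big(\frac{\varphi}{\varphi_B}-1\Big)\,d(N_n-\nu).$$
Let $\varrho_n=(m/n)^{1/2}n^\eta$. Bernstein's inequality, after truncating $N(\tau)$ at $n^\eta$, gives
$$\max_B|r_B-1|=O(\varrho_n),\qquad\max_B|\alpha_B|=O(\varrho_n/m^2).$$
By the choice of $\eta$, each of $m^{-2}$, $\varepsilon_n/m$, $\varrho_n\varepsilon_n^2$ and $\varrho_n^3/m$ is $o(1/n)$.

We have $\|\tilde\Lambda-\hat\Lambda\|_\infty\le\max_B\hat\Lambda(B)=O(1/m)$. Let $\tilde\lambda$ be the density of $\tilde\Lambda$. Expanding $PF$ and using $P\nabla F(\theta_*)=-\mathbf 1$, we obtain
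$$\mathcal M(\hat\beta,\tilde\Lambda)=\int\log\lambda_*\,d\nu+PF(\theta_*)-\int\Phi(\tilde\lambda/\lambda_*)\,d\nu+\tfrac12PF''[\hat\delta,\hat\delta]+o(1/n).\tag{A.9}$$

*Step 3: the interpolated baseline.* On $B$, write $\tilde\lambda/\lambda_*=r_B(1+y_B)\{1+\epsilon(t)\}$, where
$$1+y_B=\frac{\hat\Lambda(B)}{\varphi_BN_n(B)},\qquad1+\epsilon(t)=\frac{\Lambda_*(B)}{|B|\lambda_*(t)}.$$
Here $\epsilon=O(1/m)$ and $\int_B\epsilon\,d\Lambda_*=0$. Since $\varphi$ is Lipschitz, $\int_B\epsilon\,d\nu=O(m^{-3})$. Two applications of $\Phi(xy)=\Phi(x)+\Phi(y)+(x-1)(y-1)$ give
$$\int\Phi(\tilde\lambda/\lambda_*)\,d\nu=\sum_B\big\{\nu(B)\Phi(r_B)+\nu(B)\Phi(1+y_B)+(N_n-\nu)(B)\,y_B\big\}+O(m^{-2}).\tag{A.10}$$

The quantity $y_B$ is the average of $\varphi(1+\hat v)/\varphi_B-1$ over the events in $B$. Thus $y_B=O(\varepsilon_n)$. On $B$, it differs from $v_n$ by at most the oscillation of $v_n$ plus $O(1/m+\varepsilon_n^2)$. As $v_n$ has total variation $O(1)$,
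$$\sum_B\nu(B)\Phi(1+y_B)=\tfrac12\int v_n^2\,d\nu+O(\varepsilon_n/m+\varepsilon_n^3).$$

For the last term of (A.10), let $v_{n,B}=\int_Bv_n\,d\Lambda_*/\Lambda_*(B)$. Then
$$y_B=v_{n,B}+\frac{\alpha_B+\alpha_B'}{N_n(B)}+O(\varepsilon_n^2),\qquad\alpha_B'=\int_B\Big(\frac{\varphi v_n}{\varphi_B}-v_{n,B}\Big)\,d(N_n-\nu).$$
The integrand of $\alpha_B'$ has $\nu$-mean zero on $B$, so its supremum is bounded by its $p$-variation. By (A.1), the Cauchy–Schwarz inequality and $p<2$,
$$\sum_B|\alpha_B'|\lesssim\sum_B\mathrm{var}_p(\varphi v_n;B)\,\|(N_n-\nu)|_B\|_p\lesssim\|\varphi v_n\|_p\,\|N_n-\nu\|_p=O(\varepsilon_n^2).$$
Since $(N_n-\nu)(B)/N_n(B)=r_B-1+O(\varrho_n^2)$, it follows that
$$\sum_B(N_n-\nu)(B)\,y_B=\sum_B(N_n-\nu)(B)\,v_{n,B}+\sum_B(r_B-1)\alpha_B+O(\varrho_n\varepsilon_n^2+\varrho_n^3/m).$$

*Step 4: the bias.* Substitute Step 3 in (A.9) and subtract from (A.8). The terms in $PF''$ and in $v_n^2$ cancel, leaving
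$$\ell^\circ(\hat\theta)-n\mathcal M(\hat\beta,\tilde\Lambda)=C_n+U_n+V_n+o(1),\tag{A.11}$$
where
$$\begin{aligned}C_n&=-k\log n-n\int\log\dot\nu\,d\nu+n\sum_B\nu(B)\Phi(r_B),\\U_n&=n\int(\log\varphi-1)\,d(N_n-\nu)+n\{\mathbb P_n\hat F(\theta_*)-PF(\theta_*)\},\\V_n&=n\Big\{\langle\psi_n,u_n\rangle+\int\psi_n^{(2)}d(N_n-\nu)+\sum_B(N_n-\nu)(B)\,v_{n,B}+\sum_B(r_B-1)\alpha_B\Big\}.\end{aligned}$$
The term $C_n$ is the same for all candidates. By Lemma 2, $EU_n\to0$.

Each term of $V_n$ is $n$ times a bilinear form in two centred sample averages. Its mean is therefore the mean of the same form for a single subject. The first two terms contribute $E\langle\psi,u\rangle+E\int\psi^{(2)}dN$.

The third term contributes $E\sum_BN(B)v_B$, where $v=u^{(2)}$ and $v_B$ is its $\Lambda_*$-average over $B$. The function $v$ differs from $\chi^{(2)}$ by a continuous function, so $v(t)=\frac12\{v(t-)+v(t+)\}$. If an event time $t$ has relative position $\omega_m(t)\in[0,1]$ in its grid interval $B$, then
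$$v_B=v(t)+\{\tfrac12-\omega_m(t)\}\{v(t+)-v(t-)\}+o(1).$$
The measure $E[\{v(t+)-v(t-)\}\,dN(t)]$ has a bounded density, and $\omega_m\to\frac12$ weakly in $L^2[0,\tau]$. By dominated convergence, the third contribution tends to $E\int v\,dN$.

For the fourth term, $\int_B(\varphi/\varphi_B-1)\,d\nu=0$. Its contribution is therefore
$$\sum_B\nu(B)^{-1}E\Big[\{N(B)-1\}\int_B\Big(\frac{\varphi}{\varphi_B}-1\Big)\,dN\Big].$$
This is bounded by a multiple of $\sum_BE[N(B)\{N(B)-1\}]$, which tends to zero because $N$ has unit jumps and $EN(\tau)^2<\infty$.

Now use $\psi=\chi+\mathbf 1$, $u=\zeta+\mathbf 1$ and $E\chi=E\zeta=-\mathbf 1$ in (A.6). We obtain
$$EV_n\to E\Big\{\langle\psi,u\rangle+\int(\psi^{(2)}+u^{(2)})\,dN\Big\}=d_*+EN(\tau).$$

Let $\Omega_n$ be the intersection of the events used above for the two candidates. The second moments of $U_n$ and $V_n$ grow at most polynomially, so restriction to $\Omega_n$ changes their means by $o(1)$. By Theorem 1 and (A.11), uniformly on $\Omega_n$,
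$$[\mathrm{TIC}-R]=[A]-2[U_n+V_n-d_*]+o(1).$$
Taking expectations proves the limit for TIC. The other limits follow from $\hat A=A+o^*(1)$, from the last display of Theorem 1, and from $\mathrm{AIC}=\mathrm{TIC}-2(d_*-d+A)+o^*(1)$. ∎

### A.6 Correctly Specified Intensity Models

We prove Theorem 3. Regard $h$ as a function on the disjoint union of $\{1,\dots,d\}$ and $[0,\tau)$. Let $\bar\nu$ be counting measure on the first part and $\nu$ on the second.

The operator $\mathcal C$ has a bounded symmetric kernel $\mathsf C$ with respect to $\bar\nu$, and $\mathcal K\Xi=\int\mathsf C(\cdot,t)\,dN(t)$. Put $\mathsf R(\cdot,t)=\mathcal I^{-1}\mathsf C(\cdot,t)$, and let $\mathsf S=N+\chi\bar\nu$ be the score measure. Then $\zeta=\chi-\int\mathsf R(\cdot,t)\,\mathsf S(dt)$, and (A.6) becomes
$$d_*=E\Big\{2\int\chi^{(2)}dN+\langle\chi,\chi\rangle-\iint\mathsf R\,d\mathsf S\,d\mathsf S\Big\}.$$

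Let $dM=dN-w\mu'\,d\Lambda_*$. The score $\int h\,d\mathsf S$ is the integral with respect to $M$ of the derivative of $\log\lambda(t\mid Z)$ in the direction $h$. The martingale isometry gives $E(\int h\,d\mathsf S)^2=\langle h,\mathcal Ih\rangle$. Hence
$$E\iint\mathsf R\,d\mathsf S\,d\mathsf S=\int\mathsf R(t,t)\,d\bar\nu+\iint\mathsf R\,\mathsf C\,d\bar\nu\,d\bar\nu=\int\mathsf C(t,t)\,d\bar\nu.$$
The Euclidean coordinates therefore contribute $E|\chi^{(1)}|^2-(\mathrm{tr}\,\mathcal I_{\beta\beta}-d)=d$.

For the time coordinates, put $Y(t)=\int_{(t,\tau]}(\mu''/\mu')\,dM$. Integration by parts in $W$ gives
$$\chi^{(2)}(t)=\varphi(t)\Big[-w\mu'+Y+\tfrac12\Big(\frac{\mu''}{\mu'}N\{t\}+\mu'W\{t\}\Big)\Big],\qquad\mathsf C(t,t)=\varphi^2\{E(w\mu'')+EY^2\}.$$
The martingale property gives $E\int\varphi Y\,dN=0$ and $E(w\mu'Y)=0$. Using also $\varphi\,d\nu=d\Lambda_*$, we find
$$\begin{aligned}2E\int\chi^{(2)}dN&=E\int\varphi\Big(-2\mu'+\frac{\mu''}{\mu'}+\mu'W\{t\}\Big)\,dN,\\E\int(\chi^{(2)})^2d\nu&=E\int\varphi\mu'\,dN+\int\varphi^2EY^2\,d\nu,\\\int\mathsf C(t,t)\,d\nu&=E\int\varphi\frac{\mu''}{\mu'}\,dN+\int\varphi^2EY^2\,d\nu.\end{aligned}$$
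The first two lines minus the third give $-E\int\varphi\mu'(1-W\{t\})\,dN$. Finally, $\varphi\mu'=\lambda_0(t\mid Z)/\dot\nu(t)$, which does not depend on the candidate. ∎

### A.7 Proofs of the Corollaries

*Corollary 1.* Under W2, $W$ has no atom at an event time. By (5) and (7),
$$A=E\int\varphi\,(\mu''/\mu')\,dN-\int\varphi\,E(w^\dagger\mu'')\,d\Lambda_0.$$
For almost every $t$,
$$E(dN\mid Z)=G_c\,\mu'\,d\Lambda_0,\qquad\varphi=(G_c\,E\mu')^{-1},\qquad E(w^\dagger\mid Z)=G_c\,(1-S_D).$$
Substitution gives (8). When $S_D=1$, the integrand is the derivative of $\log E\mu'$ with respect to $\Lambda_0$. ∎

*Corollary 2.* Consider the likelihood with exact increments,
$$\ell_i^{\rm ex}=\sum_{j\in i}\log(\mu_{ij}-\mu_{i,j-1})-\sum_j\hat w_i(t_j)(\mu_{ij}-\mu_{i,j-1}).$$
It has the form (4) with $c=0$ and
$$a=x^{-1}\log\frac{\int_0^1\mu'(y+sx)\,ds}{\mu'(y+x/2)}-W\{t\}\int_{1/2}^1\mu'(y+sx)\,ds.$$
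The first term vanishes at $x=0$. The constant (7) is thus $-E\int\varphi\mu'W\{t\}\,dN$, which is the same for both candidates.

The two versions of $\ell^{\rm ex}$ are smooth reparametrizations of each other, and their stationary points correspond by Lemma 3. At a stationary point the Hessian transforms as a bilinear form, and each $S_i$ as a linear form. Hence $\ell^{\rm ex}$ has the same fitted value and the same trace for both candidates.

Applied to $\ell^{\rm ex}$, Theorem 1 gives $[\ell^\circ(\hat\theta^\circ)]=o^*(1)$ and $[d_*]=0$. Applied to the given discretization, it then gives the three limits. ∎

*Corollary 3.* Both candidates are correct, with $\beta_*=0$. Since $Z$ is centred and independent of $N$, the mixed derivatives of $f$ in $\beta$ and $y$ have mean zero. The operator $\mathcal I$ is therefore block diagonal.

The Euclidean score is $\psi^{(1)}=Z\int\omega\,d(N-\nu)$, where $\omega=1+\Lambda_*\mathcal G''(\Lambda_*)/\mathcal G'(\Lambda_*)$. For the two links, $\omega_1(t)=\exp\{-EN(t)\}$ and $\omega_2=1$. Thus $\mathcal I_{\beta\beta}=\mathrm{var}(\psi^{(1)})>0$. The other block is injective, because $v+(\mathcal G''/\mathcal G')\int_0^\cdot v\,d\Lambda_*=0$ implies $v=0$ by Gronwall's inequality. So M5) holds.

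Let $\hat u_0^\circ$ be the midpoint fit with $\beta=0$. By Lemma 3, $\hat u^\circ-\hat u_0^\circ=(\psi_n^{(1)}/\mathcal I_{\beta\beta},0)+O(\varepsilon_n^2)$. Expansion about the stationary point $\hat u^\circ$ gives
$$2\{\ell^\circ(\hat u^\circ)-\ell^\circ(\hat u_0^\circ)\}=n(\psi_n^{(1)})^2/\mathcal I_{\beta\beta}+o^*(1).$$
The proof of Corollary 2 shows that $[\ell^\circ(\hat u_0^\circ)]=o^*(1)$, and Theorem 3 gives $[d_*]=0$. Hence $[\mathrm{TIC}^\circ]$ and $[\mathrm{AIC}^\circ]$ differ by $o^*(1)$, and both converge to $\mathcal Z_2^2-\mathcal Z_1^2$. Here $\mathcal Z_1,\mathcal Z_2$ are jointly normal and standardized, with squared correlation
$$\frac{(\int\omega_1\,d\nu)^2}{e\int\omega_1^2\,d\nu}=\frac2e\tanh\frac e2.$$
The factors $\mathcal Z_2-\mathcal Z_1$ and $\mathcal Z_2+\mathcal Z_1$ are independent, so the limit has the law of $V$. By Corollary 1, $A_1=-e$ and $A_2=0$. Theorem 1 completes the proof. ∎
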